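\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Minimax rates of hypothesis testing for partial and full common principal components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flury's partial common principal components model states that several $p\times p$ covariance matrices share $q$ eigenvectors. We find the minimax separation rate for testing this model from normal samples of size $n$, for all $p$, $q$ and $n$. The rate is exact, logarithms included, in the trace norm and in every Schatten norm of index less than two. In the Frobenius norm it is exact for two populations when $n\asymp p^{\delta}$ with $\delta<1$, and it holds up to a logarithmic factor in general. Dense departures from the full model are detectable precisely when $n\gg\sqrt p$. The requirement becomes $n\ge p^{1-o(1)}$ when half of the components are common, and $n\gg p$ when few are. The optimal test counts approximate common eigenvectors by evaluating matrix polynomials at scatter matrices with complex weights.
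\end{abstract}

\textbf{keywords}: almost commuting matrices; common principal components; high dimension; minimax test; moment matching.\par
\textbf{MSC2020 subject classifications}: primary 62H15, 62C20; secondary 62H25, 15A27.

\section{Introduction}\label{sec:1}

This paper determines how far several covariance matrices must be from the partial common principal components (CPC) model before the discrepancy can be detected. The answer covers every dimension, every sample size and every number of common components.

Flury \cite{F84,F87,F88} arranged the ways in which covariance matrices can resemble one another in a hierarchy: equality, proportionality, the CPC model in which all eigenvectors are shared, and the partial models CPC($q$) in which $q$ of them are shared. For a fixed dimension $p$, tests of these and related models are well developed; see, e.g., Boik \cite{Bo}, Hallin et al.\ \cite{HPV}, Schott \cite{Sc} and Xu et al.\ \cite{XDM}.

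When $p$ grows with the sample size $n$, tests are available for equality \cite{LC} and proportionality \cite{TM19}, and Cai and Ma \cite{CM} found the minimax rate in the one-sample identity problem. Tsukuda and Matsuura \cite{TM} reached the next level of the hierarchy. They estimate the squared norm of the commutator of two covariance matrices, and their CPC test is consistent against dense alternatives if $n\asymp p^\delta$ with $1/2<\delta<1$. Their work leaves open whether $\delta>1/2$ is needed, what an optimal test can achieve, and what happens at the remaining levels CPC($q$). As far as we know, no minimax result has been published for those levels.

Theorem~\ref{main} answers these questions with one formula. In particular, the levels of the hierarchy differ widely in difficulty. The full model needs about $\sqrt p$ observations, whereas CPC($\lfloor p/2\rfloor$) cannot be tested consistently against dense alternatives with $p^\delta$ observations for any $\delta<1$. It can nevertheless be tested with $o(p)$ observations.

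The statistical argument follows the scheme of polynomial approximation and moment matching used by Cai and Low \cite{CL}, Carpentier and Verzelen \cite{CV} and Wu and Yang \cite{WY}. For a single spectrum, see Kong and Valiant \cite{KV} and, in a quantum model, Fanizza et al.\ \cite{FOW}. The additional difficulty here is that the distance to CPC($q$) is not a function of eigenvalues, so that actual common eigenvectors must be constructed from information about traces. This is a problem on almost commuting matrices. The bounds of Glebsky \cite{Gl}, Filonov and Kachkovskiy \cite{FK} and Bansil and Kachkovskiy \cite{BK} concern the full model and have exponents $1/6$, $1/4$ and $1/3$ for two matrices. We need the exponent $1/2$, known for the operator norm from \cite{KS}, together with a version for partially commuting tuples. Both are proved below.

Section~\ref{sec:2} states the main result and reduces it to two lemmas. Section~\ref{sec:3} describes the test. Section~\ref{sec:4} collects preliminary results, and Section~\ref{sec:5} proves the two lemmas.

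\section{Minimax theorem}\label{sec:2}

\subsection{Problem setting and assumption}

Fix $k\ge2$, $r\in[1,2]$ and $\alpha\in(0,1)$. Positive constants $c,C$ depend only on these numbers unless stated otherwise, and they may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the Schatten norm, that is, the $\ell_r$ norm of the singular values. Thus $r=1$ gives the trace norm and $r=2$ the Frobenius norm.

A \emph{tuple} is a list $A=(A_1,\dots,A_k)$ of real symmetric $p\times p$ matrices. Let $\cB_x$ be the set of tuples with $\max_l\|A_l\|\le x$, and let $\cC_q$ be the set of tuples having $q$ orthonormal common eigenvectors. Put
\[
d_{q,r}(A)=\min_{A'\in\cC_q}\sum_{l}\|A_l-A_l'\|_r,\qquad
\kappa(A)=\sum_{l<m}\|[A_l,A_m]\|_2^2 .
\]
The full CPC model is $\cC_{p-1}=\cC_p$. For every $A'\in\cC_q$ we have
\begin{equation}\label{op}
d_{q,r}(A)\le Cq^{1/r}\max_l\|A_l-A'_l\|.
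\end{equation}
Indeed, if $P$ projects onto $q$ common eigenvectors of $A'$, then $PA'_lP+(I-P)A_l(I-P)$ differs from $A_l$ by a matrix of rank at most $2q$ and norm at most $2\|A_l-A_l'\|$.

We observe independent vectors $x_{li}\sim N_p(0,\Sigma_l)$, $l=1,\dots,k$, $i=1,\dots,n$. Unknown means can be removed at the cost of one observation per sample. The only assumption fixes the scale.

\begin{ass}\label{ass}
The matrices $\Sigma_l$ are positive definite, and $\Sigma=(\Sigma_1,\dots,\Sigma_k)\in\cB_1$.
\end{ass}

For $1\le q\le p-1$, consider
\[
\mathcal H_0:\ \Sigma\in\cC_q,\qquad \mathcal H_1:\ d_{q,r}(\Sigma)\ge\rho .
\]
The minimax separation $\rho_r^*$ is the infimum of those $\rho$ for which some test has maximal type I and type II error probabilities, under Assumption~\ref{ass}, with sum at most $\alpha$. Define
\[
s=p-q,\qquad \eta=\sqrt{p/n},\qquad \bar\eta=\min\{1,\eta\},\qquad
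h=\min\Bigl\{1,\frac{\log(1+\eta)}{\log(es)}\Bigr\},
\]
\begin{equation}\label{rate}
\eps=\min\Bigl\{1,\ \frac{p^{1/4}}{\sqrt n}+\Bigl(\frac sp\Bigr)^{1/4}h\,\log\frac{ep}{q}\Bigr\}.
\end{equation}
We will use the inequalities
\begin{equation}\label{elem}
h\ge \frac{c\bar\eta}{\log(ep)},\qquad \eps\le C\min\Bigl\{\bar\eta,\ h\log\frac{ep}q\Bigr\}.
\end{equation}
The second follows from $\log(ep/q)\le2\log(es)$ and from $\min\{1,\eta p^{-1/4}\}\le Ch$, which holds by concavity of $\log(1+\eta)$.

\subsection{Main result}

\begin{thm}\label{main}
Let $p\ge2$, $1\le q\le p-1$ and $n\ge1$.

(i) If $1\le r<2$, then
\[ c\,q^{1/r}\eps\le\rho_r^*\le C\,q^{1/r}\eps . \]

(ii) If $r=2$, then $c\sqrt q\,\eps\le\rho_2^*\le C\sqrt q\,\eps\log^{3/2}(ep)$.

(iii) The logarithm in (ii) can be deleted if $q\le p^{3/4}$. It can also be deleted if $k=2$ and $h\ge b$ for a constant $b>0$, on which $C$ then depends.
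\end{thm}

\begin{proof}
The following two lemmas are proved in Section~\ref{sec:5}.

\begin{lem}\label{lower}
For every $\gamma>0$ there are $c>0$, depending also on $\gamma$, and two priors on tuples satisfying Assumption~\ref{ass} with the following properties. The first gives probability at least $1-\gamma$ to $\cC_q$. The second gives probability at least $1-\gamma$ to $\{d_{q,r}\ge cq^{1/r}\eps\}$. The two mixture laws of the data are within $\gamma$ in total variation.
\end{lem}

\begin{lem}\label{upper}
There is a constant $c_*>0$ such that the following holds if $\eps\le c_*$. For each $\Sigma$ satisfying Assumption~\ref{ass} there is an event of probability at least $1-\alpha/2$ on which the test of Section~\ref{sec:3} accepts if $\Sigma\in\cC_q$, and rejects if $d_{q,r}(\Sigma)$ exceeds the upper bound in Theorem~\ref{main}.
\end{lem}

By Lemma~\ref{lower}, every test has total error at least $1-3\gamma$ at separation $cq^{1/r}\eps$. Taking $3\gamma<1-\alpha$ proves the lower bounds. Lemma~\ref{upper} proves the upper bounds if $\eps\le c_*$. If $\eps>c_*$, then \eqref{op} with $A'=0$ shows that $\mathcal H_1$ is empty for $\rho>Cq^{1/r}\eps$.
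\end{proof}

In the asymptotic regime of \cite{TM}, $h$ is bounded away from zero, and the theorem takes a simple form.

\begin{cor}\label{cor}
If $k=2$ and $n\asymp p^\delta$ with $0<\delta<1$, then, uniformly in $q$,
\[ (\rho_2^*)^2\asymp\min\Bigl\{q,\ \frac{p^{3/2}}n+\sqrt{p(p-q)}\Bigr\}. \]
\end{cor}

For the full model, the right-hand side is $o(p)$ if and only if $\delta>1/2$. Hence no test improves on the range of $\delta$ in the consistency result of \cite{TM}.

\begin{rem}\rm
Call an alternative dense if $d_{q,r}(\Sigma)\ge\tau q^{1/r}$ for a fixed $\tau>0$. For $r<2$, such alternatives are consistently detectable for every $\tau$ if and only if $\eps\to0$. The principal cases are as follows, where $0<\beta<1$ is fixed and the middle column is to be truncated at one.
\begin{center}
\begin{tabular}{lll}
model & order of $\eps$ & $\eps\to0$ if and only if\\ \hline
$s=O(1)$ & $p^{1/4}/\sqrt n$ & $n/\sqrt p\to\infty$\\
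$q\asymp s\asymp p$ & $\log(1+\sqrt{p/n})/\log p$ & $n\ge p^{1-o(1)}$\\
$q\le p^{\beta}$ & $\sqrt{p/n}$ & $n/p\to\infty$
\end{tabular}
\end{center}
We do not know whether the logarithm in (ii) can always be deleted.
\end{rem}

\section{Testing for partial common principal components}\label{sec:3}

\subsection{Polynomials to be estimated}

For $A\in\cB_3$ and $a\in[-4,4]^k$, put
\[ H_a=\sum_l(A_l-a_lI)^2,\qquad 0\preceq H_a\preceq R_0^2I,\qquad R_0=7\sqrt k . \]
Small eigenvalues of $H_a$ correspond to approximate common eigenvectors, as in \cite{CLV}. Fix a resolution $t\in(0,t_*]$, where $t_*$ is a small constant. Let $N$ be the least odd integer with $N\ge R_0/t$, and define
\[ \phi(x^2)=\Bigl\{\frac{\sin(N\arcsin(x/R_0))}{Nx/R_0}\Bigr\}^{2k+2}. \]
Up to sign, the numerator is the Chebyshev polynomial $T_N(x/R_0)$. Thus $\phi$ is a polynomial of degree at most $C/t$, and
\begin{equation}\label{phi}
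0\le\phi(y)\le\min\{1,C(1+y/t^2)^{-k-1}\}\ \text{ on }[0,R_0^2],\qquad \phi\ge c\ \text{ on }[0,t^2/4].
\end{equation}
Set
\[ M(A)=\int_{[-4,4]^k}\phi(H_a)\,da\Big/\int_{|a|\le1}\phi(|a|^2)\,da . \]
For a scalar tuple $x\in[-3,3]^k$, \eqref{phi} gives $|M(x)-1|\le Ct^{k+2}$. The expansion of $M(x)-1$ in the products $T_{j_1}(x_1/3)\cdots T_{j_k}(x_k/3)$ therefore has at most $Ct^{-k}$ coefficients, each of size at most $Ct^{k+2}$. Substitute $A_l$ for $x_l$ in this expansion, take the symmetric part, and subtract the result from $M(A)$. The resulting matrix $\widetilde M(A)$ satisfies
\begin{equation}\label{Mt}
\|\widetilde M-M\|\le Ct^2\le1/4,\qquad \widetilde Mv=v\ \text{ for every common eigenvector $v$ of $A$}.
\end{equation}
By Lemma~\ref{heat} below, $\|\widetilde M-I\|\le B$ on $\cB_3$ for a constant $B\ge1$.

Next, put $\ell=Lt$, where the constant $L$ is chosen in the proof of Proposition~\ref{poly}, and require $Lt_*\le1/2$. Let $u$ be the Taylor polynomial of $e^{ix/(4\ell)}$ of degree $\lceil10/\ell\rceil$. On $[-3,3]$ it is bounded by $2$, is $\ell^{-1}$-Lipschitz, and satisfies
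\begin{equation}\label{u}
|x-y|\le8\ell\,|u(x)-u(y)|\quad\text{if }|x-y|\le4\ell .
\end{equation}
Let $U(A)$ be the list of the $2k$ symmetric matrices $(\operatorname{Re}u)(A_l)$ and $(\operatorname{Im}u)(A_l)$. For a positive integer $J$, define
\begin{align*}
f_{t,J}(A)&=\tr\bigl\{(I-B^{-2}(\widetilde M-I)^2)^J\bigr\},\\
g_t(A)&=t^{-k-2}\int_{[-4,4]^k}\sum_l\|[A_l,\phi(H_a)]\|_2^2\,da,\qquad
\kappa_t(A)=\kappa(U(A)).
\end{align*}
These are polynomials of degree at most $CJ/t$ in the entries of $A$, so they extend to complex symmetric arguments. The first counts the common eigenvectors at resolution $t$. The other two will show that these vectors are much more accurate than $t$ when $s$ is small compared with $p$.

\subsection{Test procedure}

Define complex weights $\omega_1,\dots,\omega_n$ and scatter matrices by
\[
\prod_{i=1}^n(1+\omega_iz)=\sum_{j=0}^n\frac{z^j}{j!},\qquad
Z_l=\sum_i\omega_ix_{li}x_{li}^\top,\qquad S_l=\frac1n\sum_ix_{li}x_{li}^\top .
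\]
We will see that $f(Z)$ is unbiased for $f(\Sigma)$ for every polynomial $f$ of degree at most $n$. This is an analogue of removing bias by imaginary noise in the normal mean model \cite{St}.

Let $S_l'$ and $S_l''$ be computed like $S_l$ from two disjoint subsamples of size $\lfloor n/2\rfloor$, and put
\[ \hat\kappa=\sum_{l<m}\tr\bigl([S'_l,S'_m]^\top[S''_l,S''_m]\bigr). \]
For $k=2$, this is a variant of the statistic of \cite{TM}.

Choose large constants $K_0$, $K_1$ and $K$, in this order, and set
\[ J_i=2^i\lceil K_0\log(ep/q)\rceil,\qquad t_i=K_1J_ih\qquad(i=0,1,\dots). \]
Say that (P) holds if $\eta>1$, or if some $A\in\cC_q$ satisfies $\max_l\|S_l-A_l\|\le K\eta$. The test uses the first applicable rule below.
\begin{itemize}
\item[(a)] If $q\le p^{3/4}$, accept when (P) holds.
\item[(b)] If $t_0>t_*$, or in the case $k=2$, $h\ge b$ of Theorem~\ref{main}(iii), accept when $\hat\kappa\le K(s+\eta^4)$.
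\item[(c)] Otherwise, let $i_*$ be the largest $i$ with $t_i\le t_*$ and $2^i\le\log(ep)$. Accept when (P) holds and, for all $0\le i\le i_*$,
\[
\operatorname{Re}f_{t_i,J_i}(Z)\ge q-K2^i\sqrt p\,s^{1/10},\quad
\operatorname{Re}g_{t_i}(Z)\le K2^i\sqrt{ps},\quad
\operatorname{Re}\kappa_{t_i}(Z)\le K2^is .
\]
\end{itemize}
The constants are not optimized. Checking (P) is a nonconvex problem, but it is unnecessary when $n<p$.

\section{Preliminary results}\label{sec:4}

We use two standard facts. First, if $X,X'$ are symmetric and $\psi$ is $1$-Lipschitz, then expansion in eigenbases gives
\begin{equation}\label{lip}
\|[Y,\psi(X)]\|_2\le\|[Y,X]\|_2,\qquad\|\psi(X)-\psi(X')\|_2\le\|X-X'\|_2 .
\end{equation}
Second, a polynomial $P$ of degree at most $D$ that is bounded by one on $[-1,1]$ satisfies Bernstein's inequalities
\begin{equation}\label{bern}
|P'(x)|\le D(1-x^2)^{-1/2}\quad(-1<x<1),\qquad |P(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^D\quad(z\in\mathbb C).
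\end{equation}

\subsection{Results for almost commuting matrices}

A \emph{frame} is a finite family of vectors $w_i\in\R^p$ with locations $a_i\in\R^k$. Its \emph{operator} is $\sum_iw_iw_i^\top$, and its \emph{cost} for $A$ is $\sum_{i,l}|(A_l-a_{il}I)w_i|^2$. Integrals may replace these sums, since Carath\'eodory's theorem then yields a finite frame with the same operator and cost.

Let $F_j(A)$ be the infimum of the costs of frames whose operator has at least $j$ eigenvalues in $[1,\infty)$. It is nondecreasing in $j$, and $F_0=0$. We suppress the arbitrarily small loss caused by choosing a nearly optimal frame.

\begin{lem}\label{comm}
Every tuple has a frame with operator $I$ and cost at most $k^{3/2}\sqrt{p\,\kappa(A)}$.
\end{lem}

\begin{proof}
If $\kappa(A)=0$, use a common eigenbasis. Otherwise, let $\psi$ be the square root of the $N(0,v)$ density, and put $\psi_l=\psi(A_l-a_lI)$. Take the columns of $W_a=\psi_1\cdots\psi_k$, located at $a\in\R^k$. Integration over $a_k,\dots,a_1$ gives $\int W_aW_a^\top da=I$.

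Moving $A_l-a_lI$ to the $l$th position in $(A_l-a_lI)W_a$ produces $l$ terms. In one of them $\psi_l$ is replaced by $(A_l-a_lI)\psi_l$. In each of the others, one $\psi_m$ with $m<l$ is replaced by $[A_l,\psi_m]$. In the squared Frobenius norm of each term, the unchanged factors integrate out, starting from the outermost ones. Moreover,
\[
\int\|(A_l-a_lI)\psi_l\|_2^2\,da_l=pv,\qquad
\int\|[A_l,\psi_m]\|_2^2\,da_m\le\frac{\|[A_l,A_m]\|_2^2}{4v},
\]
because $\int\{\psi(x-a)-\psi(y-a)\}^2da\le(x-y)^2/(4v)$. The cost is thus at most $k^2pv+k\kappa(A)/(4v)$. Optimize over $v$.
\end{proof}

The next lemma replaces the operator of a frame by a projection. Its proof uses the exterior algebra description of determinantal measures \cite{Ly}.

\begin{lem}\label{hard}
Suppose that a frame has cost $F$ and that its operator has at least $j$ eigenvalues in $[1,\infty)$. Then there is an orthogonal projection $\Pi$ of rank at least $j$ such that $\sum_l\|[A_l,\Pi]\|_2^2\le CF$ and $\Pi$ is the operator of a frame of cost at most $CF$.
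\end{lem}

\begin{proof}
Let $V$ be the $N\times p$ matrix with rows $w_i^\top$, and let $D_l=\operatorname{diag}(a_{1l},\dots,a_{Nl})$. On $\R^N\oplus\R^p$, put
\[
\mathcal A_l=D_l\oplus A_l,\qquad \mathcal J=I\oplus(-I),\qquad
\mathcal V=\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}.
\]
Then $\sum_l\|[\mathcal A_l,\mathcal V]\|_2^2=2F$. Let $\theta$ be the odd function that equals $0$ on $[0,1/2]$, equals $\pi$ on $[1,\infty)$, and is linear in between. Since $\mathcal J$ anticommutes with $\mathcal V$,
\[ P=\tfrac12\{I+\mathcal J\cos\theta(\mathcal V)+\sin\theta(\mathcal V)\} \]
is an orthogonal projection. By \eqref{lip}, $\sum_l\|[\mathcal A_l,P]\|_2^2\le CF$. The lower right block of $P$ is $T=\{I-\cos\theta(|V|)\}/2$, where $|V|=(V^\top V)^{1/2}$.

Let $\Psi$ be the wedge product of an orthonormal basis of the range of $P$. For a symmetric matrix $X$, let $\hat X$ be its extension to the exterior algebra as a derivation. Direct expansion gives
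\begin{equation}\label{wedge}
\langle\Psi,\hat X\Psi\rangle=\tr(PX),\qquad
\min_{m\in\R}|(\hat X-m)\Psi|^2=\tfrac12\|[X,P]\|_2^2 .
\end{equation}
Write $\Psi=\sum_Se_S\wedge\Psi_S$, where $S$ ranges over the subsets of $\{1,\dots,N\}$ and $\Psi_S$ belongs to the exterior algebra of $\R^p$. Each $\Psi_S$ arises from $\Psi$ by interior products with vectors, followed by the projection onto $\R^p$. These operations preserve decomposability. Hence each nonzero $\Psi_S$ represents a subspace of $\R^p$, with projection $\Pi_S$.

The terms $e_S\wedge\Psi_S$ are orthogonal, and
\[ \hat{\mathcal A}_l(e_S\wedge\Psi_S)=e_S\wedge\Bigl(\hat A_l+\sum_{i\in S}a_{il}\Bigr)\Psi_S. \]
Applying \eqref{wedge} to $\Psi$ and to each $\Psi_S/|\Psi_S|$, we obtain
\[
\sum_S|\Psi_S|^2\,\Pi_S=T,\qquad
\sum_S|\Psi_S|^2\sum_l\|[A_l,\Pi_S]\|_2^2\le\sum_l\|[\mathcal A_l,P]\|_2^2\le CF .
\]
The weights $|\Psi_S|^2$ sum to one, so some $\Pi=\Pi_S$ has the required commutator bound. The first identity forces $\Pi=I$ on $\ker(I-T)$ and $\Pi=0$ on $\ker T$. Therefore
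\[ \mathbf 1(|V|\ge1)\preceq\Pi\preceq\mathbf 1(|V|>1/2), \]
and the rank of $\Pi$ is at least $j$.

Finally, let $V'$ be the upper right block of $\psi(\mathcal V)$, where $\psi(x)=\max\{-1,\min\{1,2x\}\}$. Then $\|V'\|\le1$, $\Pi V'^\top V'\Pi=\Pi$, and $\sum_l\|V'A_l-D_lV'\|_2^2\le4F$. The rows of $V'\Pi$ form the required frame.
\end{proof}

\begin{prop}\label{round}
Let $0=j_{-1}\le j_0\le\dots\le j_m=q\le p$. If $r<2$, then
\[ d_{q,r}(A)\le\sum_{i=0}^mC^{i+1}(j_i-j_{i-1})^{1/r-1/2}F_{j_i}(A)^{1/2}. \]
Moreover, $d_{q,2}(A)^2\le CF_q(A)\log(eq)$.
\end{prop}

\begin{proof}
\emph{Step 1.} Consider a frame of cost $F$ with operator $I$ in dimension $\nu$. We extract a basis by the sequential sampling scheme of \cite{HKPV}. Adjusting the locations, which cannot increase the cost, we may assume that each residual $z_{il}=(A_l-a_{il}I)w_i$ is orthogonal to $w_i$.

Choose $v=w_i/|w_i|$ with probability $|w_i|^2/\nu$. Put $Q=I-vv^\top$ and $y_l=QA_lv=z_{il}/|w_i|$. With $R_l=\sum_iz_{il}w_i^\top$, we have
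\[ \E[vv^\top]=I/\nu,\qquad \E[y_lv^\top]=R_l/\nu,\qquad \E\sum_l|y_l|^2=F/\nu. \]
The vectors $Qw_i$ form a frame with the identity operator on $v^\perp$. Their residuals for the compressed tuple are $Qz_{il}-(v^\top w_i)y_l$. The new cost is therefore
\[ F-\sum_{i,l}(v^\top z_{il})^2+\sum_l|y_l|^2-2\sum_ly_l^\top R_lv, \]
whose expectation is $F-2\sum_l\|R_l\|_2^2/\nu\le F$.

Iteration gives a random orthonormal basis $v_1,\dots,v_\nu$. If $y_{il}$ is the component of $A_lv_i$ orthogonal to $v_1,\dots,v_i$, then
\begin{equation}\label{defl}
\E\sum_l|y_{il}|^2\le F/(\nu-i+1).
\end{equation}

\emph{Step 2.} Let $j\ge1$ and $F=F_j(A)$. Take $\Pi$ from Lemma~\ref{hard}, with rank $\nu\ge j$, and apply Step 1 to the compression of $A$ to its range. Put $j'=j$ if $\nu\ge2j$, and $j'=\nu$ otherwise. Let $\Pi'$ project onto the span of $v_1,\dots,v_{j'}$, and set
\[ X_l=(I-\Pi)A_l\Pi'+\sum_{i\le j'}y_{il}v_i^\top . \]
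The matrices $A_l-X_l-X_l^\top$ have $v_1,\dots,v_{j'}$ as common eigenvectors. Their compression to $\ker\Pi'$ equals that of $A$.

If $\nu\ge2j$, then \eqref{defl} gives an outcome with $\sum_l\|X_l\|_2^2\le CF$. If $\nu<2j$, then $\Pi'=\Pi$, and \eqref{defl} gives an outcome with
\[ \sum_{i,l}|y_{il}|^r\le C\sum_{i\le\nu}(F/i)^{r/2}. \]
For $r\le2$ we have $\|X\|_r\le(\operatorname{rank}X)^{1/r-1/2}\|X\|_2$ and, by concavity, $\|\sum_iy_iv_i^\top\|_r^r\le\sum_i|y_i|^r$. In both cases it follows that, for $r<2$,
\begin{equation}\label{step}
\sum_l\|X_l\|_r\le Cj^{1/r-1/2}F^{1/2},\qquad \sum_l\|[A_l,\Pi']\|_2^2\le CF.
\end{equation}
For $r=2$ the first bound becomes $C\{F\log(ej)\}^{1/2}$, which proves the last assertion.

\emph{Step 3.} Apply Step 2 with $j=j_0$; nothing is needed if $j_0=0$. Let $Q=I-\Pi'$, and let $A^\circ$ be the compression of $A$ to the range of $Q$. For each $i\ge1$, Lemma~\ref{hard} gives a frame of cost at most $CF_{j_i}(A)$ whose operator is a projection of rank at least $j_i$. Multiply its vectors by $Q$. The new operator has at least $j_i-j'$ eigenvalues equal to one. Since
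\[ (A_l-a_lI)Qw=Q(A_l-a_lI)w+[A_l,Q]w, \]
\eqref{step} yields $F_{(j_i-j')_+}(A^\circ)\le CF_{j_i}(A)$. Also
\[ d_{q,r}(A)\le2\sum_l\|X_l\|_r+d_{(q-j')_+,r}(A^\circ). \]
The sequence $(j_i-j')_+$, $i\ge0$, starts at zero and has increments at most $j_i-j_{i-1}$. Induction on $m$ completes the proof.
\end{proof}

For two matrices and the full model, the logarithm can be avoided.

\begin{lem}\label{pair}
If $k=2$, then $d_{p,2}(A)^2\le C\sqrt{p\,\kappa(A)}$.
\end{lem}

\begin{proof}
Write $\|A\|_2^2=\|A_1\|_2^2+\|A_2\|_2^2$, and let $\Delta(A)$ be the squared distance to $\cC_p$ in this norm. We prove by induction on $p$ that, for all pairs $A^0,A$ and all $\lambda>0$,
\begin{equation}\label{ind}
\Delta(A^0)\le\Phi(A)+11\lambda p,\qquad \Phi(A)=2\|A-A^0\|_2^2+\kappa(A)/\lambda .
\end{equation}
Taking $A=A^0$ and optimizing over $\lambda$ then proves the lemma. The case $p=1$ is trivial. For $p>1$ we may assume that $A$ minimizes $\Phi$.

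Put $Y=A_1+iA_2$ and $\mu=[Y^*,Y]=2i[A_1,A_2]$. Let $Yz=(a_1+ia_2)z$ with $|z|=1$, and define $H_a$ as before. Then $z^*\mu z=-2z^*H_az$ and $\bar\mu=-\mu$. Since $Y$ is symmetric, it commutes with $zz^\top$. Replacing $Y$ by the symmetric matrix $Y+x\bar zz^*$, $x\in\R$, therefore changes $\mu$ to $\mu+x^2(zz^*-\bar zz^\top)$. The coefficient of $x^2$ in $\Phi$ is $2-2z^*H_az/\lambda$, and it is nonnegative by minimality. Since $H_a$ is real, some real unit vector $v$ satisfies $v^\top H_av\le\lambda$.

In an orthonormal basis starting with $v$, write $A=A(1)$, where
\[ A_l(x)=\begin{pmatrix}b_l&xy_l^\top\\xy_l&B_l\end{pmatrix},\qquad |y_1|^2+|y_2|^2\le\lambda . \]
Then $\kappa(A(x))=\kappa(B)+\beta x^2+\gamma x^4$ for some $\beta$, with $\gamma=\|y_1y_2^\top-y_2y_1^\top\|_2^2\le\lambda^2/2$. The second derivative of $\Phi(A(x))$ at $x=1$ is nonnegative, so $-\beta\le4\lambda^2+6\gamma$. Hence $\kappa(B)\le\kappa(A)+7\lambda^2$.

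Let $y_l^0$ and $B^0$ be the corresponding blocks of $A^0$. The induction hypothesis gives
\begin{align*}
\Delta(A^0)&\le2\sum_l|y_l^0|^2+\Delta(B^0)\\
&\le4\sum_l|y_l^0-y_l|^2+4\lambda+2\|B-B^0\|_2^2+\kappa(B)/\lambda+11\lambda(p-1),
\end{align*}
which implies \eqref{ind}.
\end{proof}

\subsection{Results for the polynomials}

The following lemma is a form of the diamagnetic inequality; cf.\ \cite{Si}.

\begin{lem}\label{heat}
For every tuple and every $t>0$,
\[ t^{-k}\int_{\R^k}(I+H_a/t^2)^{-(k+1)/2}\,da\preceq CI . \]
\end{lem}

\begin{proof}
For $x>0$, $e^{-xH_a}$ is the limit of $(\prod_le^{-x(A_l-a_lI)^2/m})^m$ as $m\to\infty$. Each factor equals $\E[e^{i\xi(A_l-a_lI)}]$ with $\xi\sim N(0,2x/m)$. The product is thus $\E[We^{-i\Xi^\top a}]$, where $W$ is unitary and does not depend on $a$, and $\Xi\sim N_k(0,2xI)$.

The Fourier transform of $e^{-\delta|a|^2}$ is positive. The integral of the product against this function therefore has norm at most $\int e^{-(x+\delta)|a|^2}da$. Letting $m\to\infty$ and $\delta\downarrow0$ gives $\int e^{-xH_a}da\preceq(\pi/x)^{k/2}I$. Now use $(1+y)^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty x^{\beta-1}e^{-x(1+y)}dx$ with $\beta=(k+1)/2$.
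\end{proof}

\begin{prop}\label{poly}
(i) On $\cB_3$, $0\le f_{t,J}\le p$ and $0\le g_t\le Cp$, and the gradient of $\kappa_t$ has Frobenius norm at most $C\sqrt p/t$.

(ii) On $\cB_1\cap\cC_q$, $f_{t,J}\ge q$ and $g_t+\kappa_t\le Cs$.

(iii) If $A\in\cB_1$ and $f_{t,J}(A)\ge q-\zeta$ with $\zeta\ge0$, then some integer $0\le j\le q$ satisfies
\[
q-j\le C(se^{-cJ}+\zeta),\qquad
F_j(A)\le Ct^2\min\bigl\{q,\ \sqrt{p\,\kappa_t(A)}+g_t(A)\bigr\}.
\]
\end{prop}

\begin{proof}
(i) The bound on $f_{t,J}$ follows from the choice of $B$. For $g_t$, use $\sum_l\|[A_l,\phi(H_a)]\|_2^2\le4\tr\{H_a\phi(H_a)^2\}$, \eqref{phi} and Lemma~\ref{heat}. For $\kappa_t$, use \eqref{lip} and $|u|\le2$.

(ii) All three functions are additive over direct sums. By \eqref{Mt}, their values in dimension one are $1,0,0$. On the remaining summand of dimension $s$, we have $f_{t,J}\ge0$ and $g_t+\kappa_t\le Cs$.

(iii) Let $\nu$ be the number of eigenvalues of $\widetilde M$ in $[3/4,\infty)$, and put $\beta=1-(4B)^{-2}$. Then $f_{t,J}\le\nu+(p-\nu)\beta^J$, and hence
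\[ q-\nu\le(s\beta^J+\zeta)/(1-\beta^J). \]
Take $j=\min\{q,\nu\}$.

Let $\chi_a=(\phi(H_a)-\tau I)_+$ and $T=t^{-k}\int_{[-4,4]^k}\chi_a^2\,da$. Lemma~\ref{heat} gives $T\preceq CI$. Since $\phi\le\sqrt{2\tau\phi}+\tau^{-2}(\phi-\tau)_+^2$, it also gives $M\preceq I/4+CT$ for a small constant $\tau$. By \eqref{Mt}, $T$ has at least $\nu$ eigenvalues larger than a constant $c$. By \eqref{phi}, we can fix $L$ so that
\begin{equation}\label{supp}
\chi_a=\chi_a\mathbf 1(H_a\le\ell^2),\qquad\ell=Lt .
\end{equation}

\emph{The first bound on $F_j$.} The columns of $t^{-k/2}\chi_a$, located at $a$, form a frame with operator $T$. Each of its vectors $w$ costs at most $\ell^2|w|^2$. If $\tr T\le8q\|T\|$, a constant multiple of this frame gives $F_j\le Cqt^2$.

Otherwise, draw $8q$ frame vectors independently with probabilities proportional to $|w|^2$, and normalize them. The operator $T'$ of the resulting frame has trace $8q$ and rank at most $8q$, and
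\[ \E\tr (T'^2)\le8q+64q^2\|T\|/\tr T\le16q. \]
Choose an outcome with $\tr(T'^2)\le16q$. The eigenvalues of $T'$ in $[1/2,\infty)$ sum to at least $4q$, so there are at least $q$ of them by the Cauchy--Schwarz inequality. Again $F_j\le Cqt^2$.

\emph{The second bound on $F_j$.} Lemma~\ref{comm}, applied to $U(A)$, provides vectors $y_i$ and complex numbers $b_{il}$ such that
\[ \sum_iy_iy_i^\top=I,\qquad\sum_{i,l}|(u(A_l)-b_{il}I)y_i|^2\le C\sqrt{p\,\kappa_t(A)} . \]
The vectors $t^{-k/2}\chi_ay_i$ again have operator $T$. If $\chi_a\ne0$, then $|a_l|\le1+\ell$ for all $l$. Locate $\chi_ay_i$ at the point $a'$ whose $l$th coordinate minimizes $|u(a_l')-b_{il}|$ subject to $|a_l'-a_l|\le2\ell$. By \eqref{u}, for $|x|\le1$,
\[ |x-a_l'|\le16\ell\,|u(x)-b_{il}|+2|x-a_l|\,\mathbf 1(|x-a_l|>2\ell). \]
Put $P=\mathbf 1(|A_l-a_lI|>2\ell)$ and $X=(A_l-a_lI)P\chi_a$. The last inequality and \eqref{lip} give
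\[
\sum_i|(A_l-a_l'I)\chi_ay_i|^2\le C\ell^2\sum_i|\chi_a(u(A_l)-b_{il}I)y_i|^2+C\|[A_l,\chi_a]\|_2^2+C\|X\|_2^2 .
\]
Since $X=P\chi_a(A_l-a_lI)+P[A_l,\chi_a]$, \eqref{supp} implies
\[ \|X\|_2\le\ell\|P\chi_a\|_2+\|[A_l,\chi_a]\|_2\le\tfrac12\|X\|_2+\|[A_l,\chi_a]\|_2 . \]
Also $\|[A_l,\chi_a]\|_2\le\|[A_l,\phi(H_a)]\|_2$ by \eqref{lip}. Sum over $l$, integrate against $t^{-k}da$, and use $T\preceq CI$. The cost is at most $Ct^2\{\sqrt{p\,\kappa_t(A)}+g_t(A)\}$, as required.
\end{proof}

\subsection{Results for normal samples}

\begin{prop}\label{est}
Let $f$ be a polynomial of degree at most $D$, $1\le D\le n$, whose gradient has Frobenius norm at most $\Lambda$ on $\cB_2$. Under Assumption~\ref{ass},
\[
\E f(Z)=f(\Sigma),\qquad
\E|f(Z)-f(\Sigma)|^2\le\frac{C\Lambda^2}n(1+\eta)^{CD}e^{CD^2/n}.
\]
\end{prop}

\begin{proof}
Taking logarithms in the definition of the weights gives $\sum_i\omega_i=1$ and $\sum_i\omega_i^j=0$ for $2\le j\le n$. Hence $\E Z=\Sigma$, and all joint cumulants of the entries of $Z$ of orders $2,\dots,n$ vanish. This proves unbiasedness.

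For $|z|\le n/5$ we have $|\sum_{j>n}z^j/j!|\le5^{-n-1}e^n<|e^z|$. Thus $|\omega_i|\le5/n$. Put $W=\max_l(\|Z_l-\Sigma_l\|+\|S_l-\Sigma_l\|)$. We apply the subexponential Bernstein inequality on a $1/4$-net of the sphere, as in \cite[Section 4.6]{Ve}, separately to the real and imaginary parts. It gives, for $x>0$,
\[ W\le C\bigl\{\sqrt{(p+x)/n}+(p+x)/n\bigr\} \]
with probability at least $1-Ce^{-x}$. On this event $1+6W\le(1+\eta)^Ce^{C\sqrt{x/n}}$. Integration over $x$ yields
\begin{equation}\label{mom}
\E(1+6W)^{3D}\le C(1+\eta)^{CD}e^{CD^2/n}.
\end{equation}

Let $X\ne0$ be a complex symmetric tuple, and put $w=\max_l\|X_l\|$. We claim that
\[ \|\nabla f(\Sigma+X)\|_2\le\Lambda(1+6w)^D . \]
For $w\le1/2$, apply \eqref{bern} to linear functionals of $\nabla f(\Sigma+\operatorname{Re}X+z\operatorname{Im}X/(2w))$ at $z=2iw$. This gives the bound $\Lambda(1+4w)^D$. For $w>1/2$, it follows that $\nabla f(\Sigma+zX)$ is bounded by $\Lambda3^D$ on $|z|=1/(2w)$, and hence by $\Lambda(6w)^D$ at $z=1$.

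The derivative of $f(Z)$ with respect to $x_{li}$ is $2\omega_i\nabla_lf(Z)x_{li}$. The Gaussian Poincar\'e inequality therefore bounds the variance by
\[ \frac{100}n\,\E\sum_l\|S_l\|\,\|\nabla_lf(Z)\|_2^2 . \]
The claim and \eqref{mom} finish the proof.
\end{proof}

\begin{lem}\label{plain}
If $n\ge2$ and $v=\eta^2+\eta^4$, then $\E\hat\kappa=\kappa(\Sigma)$ and $\operatorname{Var}\hat\kappa\le C\{v\kappa(\Sigma)+v^2\}$.
\end{lem}

\begin{proof}
Put $X_l=S_l'-\Sigma_l$. The Wishart moment formulas give $\operatorname{Var}\tr(GX_l)\le C\|G\|_2^2/n$ and $\E X_l^2\preceq C(p/n)I$. We have
\[ [S'_l,S'_m]-[\Sigma_l,\Sigma_m]=[X_l,\Sigma_m]+[\Sigma_l,X_m]+[X_l,X_m]. \]
Conditioning on $X_m$ in the last term shows that the covariance operator $\Gamma$ of $([S_l',S_m'])_{l<m}$ has norm at most $C(1/n+p/n^2)=Cv/p$. By independence, $\hat\kappa$ is unbiased and $\operatorname{Var}\hat\kappa\le2\|\Gamma\|\kappa(\Sigma)+\tr(\Gamma^2)$. Finally, $\Gamma$ acts on a space of dimension at most $Cp^2$.
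\end{proof}

For the lower bound, a \emph{block} is a pair $G=(G_1,G_2)$ of symmetric $2\times2$ matrices, and $\|G\|=\max_l\|G_l\|$. Fix a block $G^0$, a number $\gamma_0>0$, and integers with $\gamma_0p\le d_0\le d\le p/2$. Given a law $\pi$ on blocks, draw $G^1,\dots,G^{d-d_0}$ independently from $\pi$, and put $G^j=G^0$ for $j>d-d_0$. With an independent Haar distributed orthonormal basis $u_1,\dots,u_d$ of $\R^d$, set
\begin{equation}\label{prior}
\Sigma_l=\frac12\Bigl(I+\sum_{j=1}^dG^j_l\otimes u_ju_j^\top\Bigr),\qquad l=1,2 .
\end{equation}
Let $\mathrm P_\pi$ be the resulting law of the two samples.

\begin{prop}\label{mix}
There are constants $c,C$ depending on $\gamma_0$ with the following property. Suppose that $G^0$ and all blocks in the supports of $\pi_0,\pi_1$ have norm at most $c\bar\eta$. If $\pi_0$ and $\pi_1$ have the same moments of degree less than $D$, where $1\le D\le n$, then
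\[ \mathrm{TV}(\mathrm P_{\pi_0},\mathrm P_{\pi_1})\le p\int\bigl(C\|G-G^0\|/\eta\bigr)^D\,d|\pi_0-\pi_1|(G). \]
\end{prop}

\begin{proof}
Change the laws of the random blocks from $\pi_0$ to $\pi_1$ one at a time. In each of these fewer than $p$ steps, condition on the other random blocks and their vectors $u_j$. The data then split into two independent parts, and only one of them is affected by the change. That part lives in $\R^2\otimes\R^{d_0+1}$.

After whitening by $(I+G^0_l)/2$, its covariance matrices are $I+\tilde G_l\otimes ww^\top$. Here $w$ is uniform on the unit sphere, $\tilde G$ is an affine function of $G$, and $\|\tilde G\|\le y:=2\|G-G^0\|\le1/2$. Let $L_G$ be the likelihood ratio against standard normal samples, averaged over $w$. Gaussian integration gives
\[ \langle L_G,L_{G'}\rangle_{L^2}=\E\prod_{l=1}^2\det(I-\xi^2\tilde G_l\tilde G_l')^{-n/2}, \]
where $\xi$ is the first coordinate of $w$.

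In the expansion of the product, the coefficient of $\xi^{2j}$ is a polynomial of degree at most $j$ in $G$. Its absolute value is at most $\binom{2n+j-1}j(yy')^j$. The terms with $j<D$ vanish when integrated against $\pi_0-\pi_1$. By Taylor's theorem, the others sum to at most
\[
\binom{2n+D-1}D\frac{(yy'\xi^2)^D}{(1-yy'\xi^2)^{2n+D}}\le\Bigl(\frac{3en\,yy'}D\Bigr)^D\xi^{2D}e^{6nyy'\xi^2}.
\]
The even moments of $\xi$ are at most those of $N(0,1/d_0)$, and $6nyy'\le d_0/4$ if $c$ is small. Hence $\E[\xi^{2D}e^{6nyy'\xi^2}]\le(4D/d_0)^D$. It follows that
\[ \Bigl\|\int L_G\,d(\pi_0-\pi_1)\Bigr\|_{L^2}\le(12en/d_0)^{D/2}\int y^D\,d|\pi_0-\pi_1| . \]
This bounds the total variation in one step.
\end{proof}

\section{Proofs for Section 2}\label{sec:5}

\subsection{Proof of Lemma~\ref{lower}}

Constants may depend on $\gamma$ in this subsection. Taking $\Sigma_l=I/2$ for $l\ge3$ reduces the proof to $k=2$.

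For bounded $p$, we have $\eps\le Cn^{-1/2}$. Fix a pair $A$ without a common eigenvector, and compare $\Sigma_l=I/2$ with $\Sigma_l=I/2+cA_l/\sqrt n$. The Kullback--Leibler divergence is $O(c^2)$, which proves the lemma in this case. We may thus assume that $p$ is large. We may also assume $n\ge\sqrt p$, since for smaller $n$ the priors for $n=\lceil\sqrt p\rceil$ suffice.

Let $(\sigma,\sigma')$ be a uniformly random ordering of
$\bigl(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\bigr)$ and
$\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$.
With independent uniform signs, let $\mathsf A_x$ be the law of the commuting block $(\pm x\sigma,\pm x\sigma)$, and $\mathsf B_x$ that of the anticommuting block $(\pm x\sigma,\pm x\sigma')$. A monomial of degree at most three is either odd in one of $G_1,G_2$ or involves only one of them. Hence, for every polynomial $g$,
\begin{equation}\label{four}
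x\mapsto\int g\,d(\mathsf B_x-\mathsf A_x)\quad\text{is a polynomial divisible by }x^4 .
\end{equation}

Suppose that a pair $A$ is a direct sum of anticommuting blocks with $|x|\ge x_0$ and of a remainder of dimension at most $3q/4$. We claim that
\begin{equation}\label{far}
d_{q,r}(A)\ge cq^{1/r}x_0 .
\end{equation}
Let $A'\in\cC_q$ and $\psi(x)=\arctan(x/x_0)$. The representation $\arctan x=\int_0^\infty e^{-y}y^{-1}\sin(xy)\,dy$ gives $\|\psi(A_l)-\psi(A_l')\|_r\le\|A_l-A_l'\|_r/x_0$. On the anticommuting blocks, the singular values of $[\psi(A_1),\psi(A_2)]$ are at least $2(\pi/4)^2>1$. On the other hand, $[\psi(A_1'),\psi(A_2')]$ has a kernel of dimension at least $q$. The difference of the two commutators therefore has at least $q/4$ singular values above one. Its Schatten norm is at most $\pi\sum_l\|A_l-A_l'\|_r/x_0$, which proves \eqref{far}.

Put
\[ D=4+\Bigl\lceil\frac{\log s}{\log(2+2\eta)}\Bigr\rceil,\qquad R=c_1\bar\eta . \]
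Then $D\le n$ and $R/D\ge c\,c_1h$. Since $\bar\eta/\eta\le2/(1+\eta)$, for any constant $C'$ and sufficiently small $c_1$,
\begin{equation}\label{small}
(C'R/\eta)^D\le(4C'c_1)^4/s .
\end{equation}
We treat two cases. The constant $c_0$ separating them is chosen first, and then $c_1$.

\emph{Case 1: $q<c_0p$.} Put $x_0=R\min\{1/2,\log(p/q)/(4D)\}$. By \eqref{elem}, $x_0\ge c\eps$. For an even polynomial $P$ of degree less than $D$, \eqref{bern} in the variable $x^2$ gives
\[
|P(0)|\le\Bigl(\frac{R+x_0}{R-x_0}\Bigr)^{D/2}\max_{[x_0,R]}|P|\le\sqrt{p/q}\,\max_{[x_0,R]}|P| .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu=\mu^+-\mu^-$ on $[x_0,R]$ with $\|\mu\|\le\sqrt{p/q}$ and $\int P\,d\mu=P(0)$ for all such $P$. The probability laws
\[
\pi_0=\frac1{\|\mu^+\|}\Bigl(\mathsf B_0+\int\mathsf B_x\,d\mu^-\Bigr),\qquad
\pi_1=\frac1{\|\mu^+\|}\int\mathsf B_x\,d\mu^+
\]
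have the same moments of degree less than $D$.

For even $p$, use \eqref{prior} with $d=p/2$, $d_0=\lceil d/2\rceil$ and a fixed $G^0$ in the support of $\mathsf B_R$. Since $s\ge p/2$, Proposition~\ref{mix} and \eqref{small} bound the total variation by $Cc_1^4$.

Under $\pi_0$, the number of zero blocks is binomial with mean at least $\sqrt{pq}/5\ge q/(5\sqrt{c_0})$. For small $c_0$, Chebyshev's inequality shows that it exceeds $q$ with probability at least $1-\gamma$, and then $\Sigma\in\cC_q$. Under $\pi_1$, \eqref{far} applies to the pair $(2\Sigma_l-I)$.

For odd $p$ and $q\ge2$, append one coordinate with variance $1/2$. For odd $p$ and $q=1$, append instead $(I+x_0G_l^*)/2$, where $G^*$ is a fixed pair of symmetric $3\times3$ contractions without a common eigenvector. Under $\pi_1$, every summand then satisfies $H_a\succeq cx_0^2I$ for all $a$, by compactness and scaling. This gives $d_{1,r}(\Sigma)\ge cx_0$.

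\emph{Case 2: $q\ge c_0p$.} Use \eqref{prior} with $d=\lfloor p/2\rfloor$, $d_0=\lfloor q/8\rfloor$ and $G^0=0$. If $p$ is odd, append one coordinate with variance $1/2$. It suffices to obtain the two terms of \eqref{rate} separately.

For the first term, take $x_0=c_2\eta p^{-1/4}\le c_2\bar\eta$, $\pi_0=\mathsf A_{x_0}$ and $\pi_1=\mathsf B_{x_0}$. By \eqref{four}, Proposition~\ref{mix} applies with $4$ in place of $D$. It bounds the total variation by $Cp(x_0/\eta)^4=Cc_2^4$. The first prior is supported on $\cC_p$, and \eqref{far} applies to the second.

For the second term, take $x_0=c_2(s/p)^{1/4}R/D$. This has the required order because $\log(ep/q)$ is bounded. If $P$ has degree less than $D$ and is divisible by $x^4$, then Taylor's theorem and four applications of \eqref{bern} on nested intervals give
\[ |P(x_0)|\le C(Dx_0/R)^4\max_{[-R,R]}|P| . \]
Thus some signed measure $\mu$ on $[-R,R]$ with $\|\mu\|\le Cc_2^4s/p$ satisfies $\int P\,d\mu=P(x_0)$ for all such $P$. Put
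\[
\pi_0=\frac{\mathsf A_{x_0}+\int\mathsf B_x\,d\mu^++\int\mathsf A_x\,d\mu^-}{1+\|\mu\|},\qquad
\pi_1=\frac{\mathsf B_{x_0}+\int\mathsf A_x\,d\mu^++\int\mathsf B_x\,d\mu^-}{1+\|\mu\|}.
\]
By \eqref{four}, their moments of degree less than $D$ agree. Proposition~\ref{mix} and \eqref{small} bound the total variation by
\[ 2p\{(x_0/R)^D+\|\mu\|\}(CR/\eta)^D\le Cc_2^4 . \]

Under either prior, the expected number of blocks drawn from the two integral terms is at most $Cc_2^4s$. For small $c_2$, Markov's inequality shows that this number is at most $\min\{s/2,q/8\}$ with probability at least $1-\gamma$. On this event, $\Sigma\in\cC_q$ under $\pi_0$. Under $\pi_1$, \eqref{far} applies with a remainder of dimension at most $q/2+1$. \qed

\subsection{Proof of Lemma~\ref{upper}}

The assumption $\eps\le c_*$ implies $n\ge\sqrt p/c_*^2$. If $\eta\le1$, then $\max_l\|S_l-\Sigma_l\|\le K\eta$ with probability at least $1-\alpha/4$. We work on this event. Then (P) holds under $\mathcal H_0$. Conversely, (P) implies
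\begin{equation}\label{plug}
\max_l\|\Sigma_l-A_l\|\le2K\bar\eta\quad\text{for some }A\in\cC_q .
\end{equation}
If $\eta>1$, then \eqref{plug} holds with $A=0$.

\emph{Rule (a).} Here $s\ge cp$ and $\log(ep/q)\ge\frac14\log(ep)$, so $\eps\ge c\bar\eta$ by \eqref{elem}. By \eqref{op} and \eqref{plug}, acceptance implies $d_{q,r}(\Sigma)\le Cq^{1/r}\eps$ for every $r\in[1,2]$.

\emph{Rule (b).} Here $h\log(ep/q)\ge c$, so $\{(s+\eta^4)/p\}^{1/4}\le C\eps$. For small $c_*$ this forces $q\ge p/2$. By Lemma~\ref{plain}, with probability at least $1-\alpha/4$,
\[ |\hat\kappa-\kappa(\Sigma)|\le\tfrac12\kappa(\Sigma)+C(s+\eta^4). \]
Under $\mathcal H_0$ we have $\kappa(\Sigma)\le Cs$, so the test accepts. Conversely, acceptance implies $\kappa(\Sigma)\le C(s+\eta^4)\le Cp\eps^4$. Lemma~\ref{comm} then gives $F_q(\Sigma)\le Cq\eps^2$, and Proposition~\ref{round} gives the bounds in parts (i) and (ii) of the theorem. For $k=2$, Lemma~\ref{pair} gives $d_{q,2}(\Sigma)\le C\sqrt q\,\eps$.

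\emph{Rule (c).} Here $h<1$. All the polynomials used have degree at most $D=\lfloor C/(K_1h)\rfloor$. From $D\le\log(ep)/\log(1+\eta)$ and $n\ge\sqrt p$, we get $D\le C\sqrt n$. Hence $D\le n$ for small $c_*$.

By Proposition~\ref{poly}(i) and \eqref{bern}, Proposition~\ref{est} applies with $\Lambda=CpD$ to $f_{t_i,J_i}$ and $g_{t_i}$, and with $\Lambda=C\sqrt pD$ to $\kappa_{t_i}$. Note that $D\eta\le(1+\eta)^D\le(es)^{C/K_1}$. For large $K_1$, the root mean square errors are therefore at most $C\sqrt p\,s^{1/10}$ for the first two polynomials and $Cs^{1/10}$ for the third.

By Chebyshev's inequality, with probability at least $1-\alpha/4$, the errors are at most $K2^{i-1}\sqrt p\,s^{1/10}$ and $K2^{i-1}s^{1/10}$, respectively, for all $i\le i_*$. On this event, Proposition~\ref{poly}(ii) shows that the test accepts under $\mathcal H_0$.

Now suppose that the test accepts. Choose $K_0$ so that the term $se^{-cJ_i}$ in Proposition~\ref{poly}(iii) is at most $s\{q/(ep)\}^{2^i}$. This is at most $\min\{s,qe^{-2^i}\}$. We also have
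\begin{equation}\label{budget}
t_i^2\min\{q,\sqrt{ps}\}\le2t_i^2q\sqrt{s/p}\le C4^iq\eps^2 .
\end{equation}
Since $q>p^{3/4}$, Proposition~\ref{poly}(iii) provides integers $j_i\le q$ with $p-j_0\le C\sqrt{ps}$ and
\begin{equation}\label{levels}
q-j_i\le Cq\bigl(e^{-2^i}+2^ip^{-3/20}\bigr),\qquad F_{j_i}(\Sigma)\le C8^iq\eps^2\qquad(0\le i\le i_*).
\end{equation}
Passing to running maxima, we may assume that the $j_i$ are nondecreasing.

The last few eigenvectors come from \eqref{plug}. Apply Lemma~\ref{hard} with $j=j_0$ to obtain a projection $\Pi$ and its frame, and put $Q=I-\Pi$. Let $v_1,\dots,v_q$ be orthonormal common eigenvectors of the tuple $A$ in \eqref{plug}, with $A_lv_i=a_{il}v_i$. Adjoin the vectors $Qv_i$, located at $a_i$, to the frame.

The new operator is the identity on the range of $\Pi$ and on $\ker\Pi\cap\operatorname{span}\{v_i\}$. It therefore has at least $q$ eigenvalues equal to one. Since
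\[ (\Sigma_l-a_{il}I)Qv_i=Q(\Sigma_l-A_l)v_i+[\Sigma_l,Q]v_i \]
and $\operatorname{rank}Q\le p-j_0$, we obtain
\begin{equation}\label{last}
F_q(\Sigma)\le Cq\eps^2+C\bar\eta^2\min\{q,\sqrt{ps}\}\le C4^{i_*}q\eps^2 .
\end{equation}
The second inequality uses \eqref{budget} and $\bar\eta\le Ct_{i_*+1}$. The latter follows from the definition of $i_*$ and \eqref{elem}.

For $r=2$, Proposition~\ref{round}, \eqref{last} and $2^{i_*}\le\log(ep)$ give $d_{q,2}(\Sigma)^2\le Cq\eps^2\log^3(ep)$.

For $r<2$, apply Proposition~\ref{round} to $j_0\le\dots\le j_{i_*}\le q$. By \eqref{levels} and \eqref{last},
\[
d_{q,r}(\Sigma)\le Cq^{1/r}\eps\Bigl\{1+\sum_{i=0}^{i_*}C^i\bigl(e^{-2^i}+2^ip^{-3/20}\bigr)^{1/r-1/2}\Bigr\}.
\]
The sum is bounded, because $e^{-2^i}$ decays faster than any geometric sequence and $C^{i_*}$ is at most a fixed power of $\log(ep)$. Hence $d_{q,r}(\Sigma)\le Cq^{1/r}\eps$. \qed

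\end{document}
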